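\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}\newcommand{\BB}{\mathbb{B}}
\newcommand{\sA}{\mathsf{A}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\vF}{\mathbf{F}}\newcommand{\vG}{\mathbf{G}}
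\newcommand{\vH}{\mathbf{H}}\newcommand{\vI}{\mathbf{I}}
\newcommand{\vJ}{\mathbf{J}}\newcommand{\vN}{\mathbf{N}}
\newcommand{\vQ}{\mathbf{Q}}\newcommand{\vR}{\mathbf{R}}
\newcommand{\vS}{\mathbf{S}}\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}\newcommand{\vW}{\mathbf{W}}
\newcommand{\vzero}{\mathbf{0}}\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{The Push-Pull Bit Tradeoff in Decentralized Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a directed network, the links that leave a group of agents may be much weaker than the links that enter it. We determine how far bits sent in the strong direction can replace bits sent in the weak one when the agents seek an $\epsilon$-stationary point of a nonconvex sum in high dimension $p$. The answer is a staircase. With Lipschitz gradients, the weak direction must carry $\Theta(p\epsilon^{-2})$ bits until the strong direction carries exponentially many, and then the cost falls to $\Theta(p\log(1/\epsilon))$. With Lipschitz Hessians there are three levels: $\widetilde\Theta(p\epsilon^{-7/4})$ while the strong direction carries fewer than about $p^2$ bits, $\Theta(p\epsilon^{-3/2})$ from there up to an exponential budget, and $\Theta(p\log(1/\epsilon))$ beyond. These levels are attained by methods that push gradients, Hessians and entire functions, respectively. The lower bounds hold for all randomized protocols, with any compressors, any number of rounds and unlimited local computation.
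\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} consider $n$ agents that communicate over a directed network to solve
\begin{equation}\label{problem}
\min_{\vx\in\RR^p}\ f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx).
\end{equation}
Agent $i$ knows the smooth, possibly nonconvex function $f_i$ and none of the others. Every agent must find an $\epsilon$-stationary point, that is, a point with $\norm{\nabla f(\vx)}\le\epsilon$.

Push-pull methods \cite{Pu,Xin} solve \eqref{problem} with two flows of information. Gradients are pushed along one graph, and decisions are pulled along another. Liao, Li, Pu and Chang \cite{RCPP} showed that both flows can be compressed, with relative and absolute errors, while $O(\epsilon^{-2})$ iterations still suffice. Further compressors are treated, on undirected graphs, in \cite{Wang}. These results count iterations and compress all links alike. However, a network is often directed because its transmitters are unequal, and unequal uplink and downlink costs also arise with a central server \cite{TR,GTR}. This raises a basic question. \emph{How many bits can be saved on the weak links by spending more on the strong ones?}

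The available lower bounds do not answer it. Those of \cite{Huang,He} let an adversary choose the compressor. Those of \cite{Tyurin25,Tyurin26} count transmitted coordinates for zero-respecting methods with sparsifiers, and \cite{Tyurin26} names the removal of such restrictions as a direction for future work. Bounds for arbitrary protocols go back to Tsitsiklis and Luo \cite{TL}; see also \cite{AK,VWW,Ghadiri}. They concern convex or algebraic problems and add up the traffic in all directions. The sharp oracle bounds for stationary points \cite{Carmon,Zhou,Zhang} do not apply either, since an agent knows its whole function and may transmit anything about it.

This paper answers the question in high dimension. Fix a balanced cut of the network and allow $B$ bits to cross it backward. Table~\ref{tab:main} gives the least number of bits that must cross it forward. Our contributions are as follows.
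\begin{itemize}
\item For smooth nonconvex functions, the setting of \cite{RCPP}, the forward cost is $\Theta(p\epsilon^{-2})$ even when $B$ is exponentially large. Thus compression on the weak links must be paid for in rounds, and extra traffic on the strong links does not help.
\item With Lipschitz Hessians, extra backward traffic does help, but only in two jumps. The first occurs when Hessians fit in the budget, and the second when entire functions do. Between the jumps, additional bits save at most logarithmic factors.
\item We give deterministic push-pull methods that attain every level. The level $p\epsilon^{-7/4}$ is matched within a factor $\log^2(1/\epsilon)$, and the others within constants.
\end{itemize}

\begin{table}[t]
\centering
\caption{Optimal forward cost. The symbol $\ll$ hides factors polynomial in $1/\epsilon$ and $\log p$, which for $e^p$ appear in the exponent. See Corollary~\ref{cor:main}.}
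\label{tab:main}
\begin{tabular}{llll}
\hline
Lipschitz & backward budget & forward bits & pushed\\
\hline
gradient & $p\ll B\ll e^{p}$ & $\Theta(p\epsilon^{-2})$ & gradients\\
Hessian & $p\ll B\ll p^2$ & $\widetilde\Theta(p\epsilon^{-7/4})$ & gradients\\
Hessian & $p^2\ll B\ll e^{p}$ & $\Theta(p\epsilon^{-3/2})$ & Hessians\\
either & $e^{p}\ll B$ & $\Theta(p\log\frac1\epsilon)$ & functions\\
\hline
\end{tabular}
\end{table}

Several earlier ideas enter the proofs. Separate budgets for the two directions, and table lookup as a hard problem for them, come from asymmetric communication complexity \cite{MNSW}. Communication lower bounds for local search appear in \cite{BDN}. The gated chain in our second hard instance follows \cite{Carmon}. It is closest to the cascade of quadratic problems in \cite{Zhang}, which also discloses hidden data on a fixed schedule. That cascade gives each stage its own coordinates. To charge order $p$ bits for every step, we must reuse the same coordinates in all stages, and we must hide the stages from an agent who sees its entire function. Our cleaning procedure is a continuous analogue of density restoration \cite{GPW}. We combine it with the familiar exposure of a random matrix one product at a time; see, e.g., \cite{SER}.

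Section~\ref{sec:form} defines the model, and Section~\ref{sec:alg} describes the methods. Section~\ref{sec:ana} states the complexity bounds. Section~\ref{sec:ex} applies them to particular networks, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\vspace{1ex}
\noindent{\bf Notation}: We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, $\BB(\vx,\lambda)$ for a closed ball, and $P_{\cH}$ for the orthogonal projection onto a subspace $\cH$. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They depend only on the smoothness order $q$ below.

\section{Problem Formulation}\label{sec:form}
\subsection{Network cuts and objective functions}
Fix a set $\cS$ of agents with $n/3\le|\cS|\le2n/3$. A link is \emph{forward} if it leaves $\cS$ and \emph{backward} if it enters $\cS$. The lower bounds hold on every directed graph. The upper bounds use two spanning trees with a common root, as push-pull methods do.

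\begin{assumption}\label{as:net}
Some agent in $\cS$ is the root of two spanning trees. The \emph{push tree} is directed toward the root and has no forward link and one backward link. The \emph{pull tree} is directed away from the root and has one forward link and at most one backward link.
\end{assumption}
\begin{remark}
This holds when $\cS$ is an arc of a directed ring. It also holds when both sides of the cut are strongly connected and are joined in both directions.
\end{remark}

\begin{assumption}\label{as:fun}
For a fixed integer $q\ge1$, each $\nabla f_i$ is $L$-Lipschitz and each $\nabla^qf_i$ is $L_q$-Lipschitz, where $L_1=L$. Moreover, $f(\vzero)-\inf f\le\Delta$ and $\norm{\nabla f_i(\vzero)}^2\le2L\Delta$ for all $i$.
\end{assumption}
The last condition bounds the length of the first message. Define a length scale and two dimensionless quantities by
\begin{equation}\label{scales}
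r=\Big(\frac{\epsilon}{L_q}\Big)^{1/q},\qquad K=\frac{\Delta}{\epsilon r},\qquad T=\sqrt{\frac{Lr}{\epsilon}}.
\end{equation}
We assume $K\ge2$ and $T\ge1$, and put $\Lambda=\log(npKT)$. For $q=1$ we have $K=L\Delta\epsilon^{-2}$ and $T=1$. For $q=2$,
\[
K=\Delta L_2^{1/2}\epsilon^{-3/2},\qquad KT=\Delta L^{1/2}L_2^{1/4}\epsilon^{-7/4}.
\]

\subsection{A bit model for arbitrary protocols}
A protocol has a finite schedule of link activations, of any length. At each activation the sender transmits a word from a prefix-free binary code fixed in advance. The word is an arbitrary measurable function of the sender's objective, the words it has received, and private and shared randomness. The graph and all parameters are public. A protocol is \emph{correct} if, on every input satisfying Assumption~\ref{as:fun}, all agents output $\epsilon$-stationary points with probability at least $2/3$.

The forward and backward costs are the worst-case total numbers of bits on the forward and backward links. Traffic within either side is free. We study $\sA(B)$, the least forward cost of a correct protocol whose backward cost is at most $B$.

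\section{Proposed Push-Pull Methods}\label{sec:alg}
\subsection{Pushing and pulling with finitely many bits}
To \emph{pull} a point, the root sends down the pull tree the index of a nearby point in a public net. To \emph{push} a family of numbers, every agent rounds its own values to a common grid, adds the integers received from its children, and passes the sums up the push tree.

We push only at points with $\norm{\vx}\le CKr$, where $\norm{\nabla f_i(\vx)}\le CKT^2\epsilon$. The same bound holds on $\BB(\vx,r)$ for the Taylor polynomial of $\nabla f_i$ of degree $q-1$. It therefore holds, up to a constant, for the $O(p^q)$ coefficients of this polynomial in the variable $(\vz-\vx)/r$. With grid size $c\epsilon p^{-q}$, a gradient costs $Cp\Lambda$ bits per link and a Taylor polynomial costs $Cp^q\Lambda$. The rounding error can be made any fixed fraction of $\epsilon$.

\subsection{Three ways to use the backward budget}
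Algorithm~\ref{alg:model} pushes Taylor models, as in higher-order methods \cite{NP,Birgin}. The root keeps its iterate $\vz$ private. The other agents track only a coarse reference point $\vh$, which is updated by difference compression as in \cite{RCPP}. This costs $O(p)$ bits per step, however ill-conditioned the model is.

\begin{algorithm}[t]
\caption{Pushing Taylor models}\label{alg:model}
\begin{algorithmic}[1]
\State $\vz=\vh=\vzero$, $\lambda=r/16$
\Loop
\State Push the Taylor polynomials of degree $q-1$ of the $\nabla f_i$ at $\vh$. The root obtains their average $G$, with rounding error at most $\epsilon/8$ on $\BB(\vh,2\lambda)$.
\State If $\norm{G(\vw)}\le\epsilon/2$ for some $\vw\in\BB(\vz,\lambda)$, pull $\vw$ to accuracy $\epsilon/(4L)$ and stop.
\State Move $\vz$ for time $\lambda$ along $\dot\vz=-G(\vz)/\norm{G(\vz)}$.
\State From a $\lambda$-net of $\BB(\vh,2\lambda)$, pull a point within $\lambda$ of $\vz$. This is the new $\vh$.
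\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:hb} is for $q=2$ when Hessians are too expensive. It is a finite-precision version of restarted momentum methods \cite{LL,MT}. Each gradient estimate takes one pull and one push.

\begin{algorithm}[t]
\caption{Pushing gradients, with momentum ($q=2$)}\label{alg:hb}
\begin{algorithmic}[1]
\State $\vz=\vzero$, $\theta=1/200$, $M=\lceil T\rceil$, $\lambda=\theta r/M$, $\bar L=M^2\epsilon/r$
\State $\vs_0=\vv_{-1}=\vzero$
\For{$j=0,\dots,M-1$}
\State Obtain $\vg_j$ with $\norm{\vg_j-\nabla f(\vz+\vs_j)}\le\theta^2\epsilon/2$.
\State $\vv_j=\vv_{j-1}-\vg_j/\bar L$, \quad $\vs_{j+1}=\vs_j+\vv_j$
\State If $\norm{\vv_j}>\lambda$, add $\lambda\vv_0/\norm{\vv_0}$ (when $j=0$) or $\vs_j+\vv_j/2$ (when $j\ge1$) to $\vz$, and go to Line 2.
\EndFor
\State Pull $\vz+\frac1M\sum_{j<M}\vs_j$ to accuracy $\epsilon/(2L)$ and stop.
\end{algorithmic}
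\end{algorithm}

The \emph{table method} pushes the gradients at all points of an $\epsilon/(16L)$-net of $\BB(\vzero,5Kr)$, with error at most $\epsilon/16$. It then pulls the point with the smallest estimate. All three methods are padded to a fixed number of iterations, with the final pull at the end.

\section{Complexity Analysis}\label{sec:ana}
For the lower bounds, Alice simulates $\cS$ and Bob simulates the other agents. We build functions whose stationary points reveal the last of $K$ secret items. Each item lies in one of Alice's lists, among exponentially many decoys. She can recognize it only after an exchange with Bob that is expensive for her.

\subsection{Key auxiliary results}
In this subsection and its proofs, $K$ and $T$ are integers that parameterize normalized instances.

A \emph{planted family} consists of jointly distributed variables $X,Y,g_1,\dots,g_K$, a probability law $\nu$ on the space of the items $g_k$, and an integer $N$. Start with $K$ lists of $N$ independent samples from $\nu$. To \emph{plant} $g_k$ is to substitute it for a uniformly chosen entry of list $k$. In the \emph{true experiment} all items are planted, Alice receives $X$ and the lists, and Bob receives $Y$.

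Consider a deterministic protocol in which Alice sends at most $Ka$ bits and Bob at most $B$. Stage $k$ ends just before Alice's $(ka+1)$st bit, or when the protocol stops. Let $\pi_k$ be the transcript at that time. In the \emph{delayed experiment}, Alice's lists are redrawn at the start of stage $k$. They are drawn with only $g_1,\dots,g_{k-1}$ planted, conditionally on reproducing her bits in $\pi_{k-1}$. If this event has probability zero, she keeps her old lists.

Call a set $\cB$ of items \emph{small} if $\nu(\cB)\le N^{-1/2}$. The family is \emph{$(a,B)$-hiding} if $N\ge(10^6K^4a)^2$ and, in the delayed experiment of every such protocol,
\begin{equation}\label{hide}
\PP(g_k\in\cB)\le\beta:=\frac1{100K}
\end{equation}
for every $k$ and every small set $\cB$ determined by $(X,g_1,\dots,g_{k-1},\pi_k)$. The first lemma transfers this property to the true experiment.

\begin{lemma}\label{lem:plant}
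Let the family be $(a,B)$-hiding, and let Alice send at most $Ka$ bits and Bob at most $B$. For every small set $\cB$ determined by $\pi_K$, the true experiment has $\PP(g_K\in\cB)\le0.04$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:plant}.\end{proof}

A family is \emph{$T$-regular} if Alice's and Bob's inputs determine functions $F_A$ and $F_B$ on $\RR^p$, respectively, such that the following hold with probability at least $0.9$ in the true experiment. Here $F=F_A+F_B$, and $\epsilon_0>0$ is an absolute constant.
\begin{itemize}
\item[(P1)] Both functions have gradient norm at most $C$ at $\vzero$, Hessian norm at most $CT^2$ everywhere, and derivatives of each order $j\ge3$ bounded by a constant depending only on $j$. Also, $F(\vzero)-\inf F\le CK$.
\item[(P2)] A public rule converts any point with $\norm{\nabla F}\le\epsilon_0$ into at most $Cp\log K$ bits that specify a small set containing $g_K$.
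\end{itemize}

\begin{lemma}\label{lem:look}
If $K\ge C$ and $p\ge K^2$, there is a $1$-regular family that is $(a,B)$-hiding with $a\ge cp$ and $B=\exp(cp/K)$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:look}.\end{proof}

\begin{lemma}\label{lem:rot}
If $K\ge C$, $T\ge C\log K$ and $p\ge(KT)^{121}$, there is a $T$-regular family that is $(a,B)$-hiding with
\[
a\ge\frac{cpT}{\log(KT)},\qquad B=p^2(KT)^{-111}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:rot}.\end{proof}

\begin{remark}
In Lemma~\ref{lem:look}, a stage is one lookup in an exponentially long table held by Bob. In Lemma~\ref{lem:rot}, it consists of order $T$ alternating multiplications by two rotations, one held by each party. The central estimate \eqref{speed} shows that $cp$ bits from Alice advance this computation by only $O(\log(KT))$ steps, even if Bob sends nearly $p^2$ bits and the number of rounds is unlimited.
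\end{remark}

\subsection{General smooth case: an exponential threshold}
\begin{theorem}\label{thm:one}
Suppose Assumption~\ref{as:fun} holds, $K\ge C$ and $p\ge K^2$. Then
\begin{align}
\sA(B)&\ge cpK&&\text{for }B\le\exp(cp/K),\label{lb1}\\
\sA(B)&\ge cp\log K&&\text{for all }B.\label{lb0}
\end{align}
If Assumption~\ref{as:net} also holds, then Algorithm~\ref{alg:model} and the table method give, respectively,
\begin{align}
\sA(B)&\le Cp(K+\log T)&&\text{for }B\ge Cp^qK\Lambda,\label{ub1}\\
\sA(B)&\le Cp\log(KT)&&\text{for }B\ge(KT)^{Cp}\Lambda.\label{ub0}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:one}.\end{proof}
\begin{remark}
For every $q$, the forward cost is thus $\Theta(p\epsilon^{-(q+1)/q})$ as soon as derivatives of order $q$ fit in the backward budget. No description of the functions of subexponential length improves on Taylor models.
\end{remark}

\subsection{Lipschitz Hessians: a quadratic threshold}
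\begin{theorem}\label{thm:two}
Suppose Assumption~\ref{as:fun} holds with $q=2$, $K\ge C$, $T\ge C\log K$ and $p\ge(KT)^{121}$. Then
\begin{equation}\label{lb2}
\sA(B)\ge\frac{cpKT}{\log(KT)}\quad\text{for }B\le p^2(KT)^{-112}.
\end{equation}
If Assumption~\ref{as:net} also holds, then Algorithm~\ref{alg:hb} gives
\begin{equation}\label{ub2}
\sA(B)\le CpKT\log(KT)\quad\text{for }B\ge CpKT\Lambda.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:two}.\end{proof}

Substituting \eqref{scales} into the two theorems gives the staircase.
\begin{corollary}\label{cor:main}
Fix $n,L,L_q,\Delta$, and let both assumptions hold. There is an absolute constant $\kappa$ such that the following holds for all sufficiently small $\epsilon$ and all $p\ge\epsilon^{-3\kappa}$. Put $p_-=p\epsilon^\kappa$ and $p_+=p\epsilon^{-\kappa}\log p$. For $q=1$,
\[
\sA(B)=\begin{cases}
\Theta(p\epsilon^{-2}),&p_+\le B\le e^{p_-},\\
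\Theta(p\log\frac1\epsilon),&B\ge\epsilon^{-\kappa p}.
\end{cases}
\]
For $q=2$,
\[
\sA(B)=\begin{cases}
\widetilde\Theta(p\epsilon^{-7/4}),&p_+\le B\le p\,p_-,\\
\Theta(p\epsilon^{-3/2}),&p\,p_+\le B\le e^{p_-},\\
\Theta(p\log\frac1\epsilon),&B\ge\epsilon^{-\kappa p},
\end{cases}
\]
where $\widetilde\Theta$ hides one factor $\log(1/\epsilon)$ on each side.
\end{corollary}
\begin{remark}
The exponents $112$ and $121$ are not optimized. The bounds are worst-case statements in high dimension, and the hard functions have exponentially long descriptions. They are compatible with the savings observed on logistic regression in \cite{RCPP}.
\end{remark}

\section{Network Examples}\label{sec:ex}
\subsection{Two clusters with unequal bandwidths}
Suppose the forward links together carry at most $b_f$ bits per round and the backward links at most $b_b$. Under the conditions of Theorem~\ref{thm:one} with $q=1$, every correct protocol needs at least
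\[
\min\Big\{\frac{cpL\Delta}{b_f\epsilon^2},\ \frac{\exp(cp/K)}{b_b}\Big\}
\]
rounds. The first term is the smaller one unless $b_b/b_f$ is exponentially large. This covers any finite-bit implementation of the method of \cite{RCPP}, with any compressor and scaling sequence. For $q=2$, the forward bottleneck can be reduced from $\widetilde\Theta(p\epsilon^{-7/4})/b_f$ to $\Theta(p\epsilon^{-3/2})/b_f$ rounds, but only when $b_b/b_f$ reaches about $p$.

\subsection{A directed ring}
Every link of a directed ring is the only forward link of some balanced arc. A single weak link can therefore be relieved as in Table~\ref{tab:main}, by placing the root at its tail. Now suppose that two links split the ring into balanced arcs and that each carries at most $p^2(KT)^{-112}$ bits. Under the conditions of Theorem~\ref{thm:two}, each must carry $cpKT/\log(KT)$ bits in the worst case. This remains true if the other $n-2$ links have unlimited capacity.

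\section{Conclusions}\label{sec:con}
Across a directed cut, bits in one direction replace bits in the other only when they suffice to carry a richer kind of local model. We have determined all levels of this tradeoff in high dimension for functions with Lipschitz gradients or Lipschitz Hessians. Three questions remain open: the logarithmic gap in Theorem~\ref{thm:two}, the shape of $\sA(B)$ inside the transition windows, and the levels below $B\approx p^q$ when $q\ge3$.

\appendix
\subsection{Supplementary lemmas}
We use standard concentration and covering bounds; see, e.g., \cite{Ver}. Let $\vz$ be uniform on the unit sphere of $\RR^d$ or have law $\mathcal N(\vzero,\vI/d)$, and let $0<t\le1$.
\begin{itemize}
\item For a unit vector $\vu$, $\PP(\ip\vu\vz\ge t)\le e^{-t^2d/2}$.
\item If $\dim\cH\le ct^2d$, then $\PP(\norm{P_\cH\vz}>t)\le e^{-ct^2d}$.
\item If $\norm\vG\le1$, then $|\ip\vz{\vG\vz}-\tr\vG/d|\le t$ except with probability $Ce^{-ct^2d}$.
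\item The unit ball and sphere have $t$-nets of size at most $(1+2/t)^d$.
\end{itemize}

Let $\cX$ and $\cY$ be two copies of $\RR^d$. For orthogonal matrices $\vU,\vV$, define $\vS(\vx,\vy)=(\vV\vy,\vU\vx)$ on $\cX\oplus\cY$. A subspace is \emph{split} if it is the sum of a subspace of $\cX$ and a subspace of $\cY$.

\begin{lemma}\label{lem:expose}
Let $\vU,\vV$ be independent Haar matrices, conditioned on the restriction of $\vS$ to a split subspace $\cD$. Put $\vF=\vS(\vI-P_\cD)$. Let $\cH\supseteq\cD$ be split, and let $\vz\in\cH$ be a unit vector in $\cX$ or in $\cY$. If $0<\xi<1$ and $\dim\cH+m\le c\xi^2d$, then, except with probability $me^{-c\xi^2d}$,
\[
\norm{P_\cH\vF^j\vz}\le j\xi\qquad(1\le j\le m).
\]
\end{lemma}
\begin{proof}
Put $\vz_j=\vF^j\vz$ and $\cH_j=\cH+\mathrm{span}(\vz_1,\dots,\vz_j)$. We show by induction that $\norm{P_{\cH_j}\vz_{j+1}}\le(j+1)\xi$. Expose $\vS$ on the split subspace $\cD_j=\cD+\mathrm{span}(\vz_0,\dots,\vz_{j-1})$, which determines $\vz_j$ and $\cH_j$. The vector $\vF P_{\cD_j}\vz_j$ is zero for $j=0$. For $j\ge1$ its norm is at most $j\xi$, because $\cD_j\subseteq\cH_{j-1}$. The remainder $\vS(\vI-P_{\cD_j})\vz_j$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d/2$. Its projection on $\cH_j$ exceeds $\xi$ in norm with probability at most $e^{-c\xi^2d}$.
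\end{proof}

\begin{lemma}\label{lem:words}
Let $P$ be an orthogonal projection, and let $\vR=P\vR P$ and $\vR+\vF$ have norm at most one. If $\norm{P\vF^jP}\le\gamma$ for $1\le j\le m$, then
\[
\norm{P(\vR+\vF)^jP-\vR^j}\le m^2\gamma\qquad(1\le j\le m).
\]
\end{lemma}
\begin{proof}
Expand the power, and group the words containing $\vF$ by their rightmost maximal run of $\vF$'s. Each group sums to $\vF^t\vR^s$ or to $(\vR+\vF)^{j-s-t-1}\vR\vF^t\vR^s$, with $t\ge1$. After multiplication by $P$ on both sides, it contains the factor $P\vF^tP$. There are at most $m^2$ groups.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plant}}\label{pf:plant}
Condition on $X,Y,g_1,\dots,g_K$. For a partial transcript $\pi$, let $\alpha_j(\pi)$ be the probability that lists with only $g_1,\dots,g_j$ planted reproduce Alice's bits in $\pi$ when she is given Bob's bits. This depends only on $X,g_1,\dots,g_j$ and $\pi$. A complete transcript consistent with $Y$ has probability $\alpha_K(\pi_K)$ in the true experiment. In the delayed experiment its probability is $\prod_k\alpha_{k-1}(\pi_k)/\alpha_{k-1}(\pi_{k-1})$, provided the denominators are positive. The ratio of the two probabilities is
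\begin{equation}\label{ratio}
\prod_{k=1}^K\frac{\alpha_k(\pi_k)}{\alpha_{k-1}(\pi_k)}.
\end{equation}

Regard the $k$th factor as a function $\varrho_k(g)$ of the value planted in list $k$. Take lists with $k-1$ items planted, and condition them on reproducing $\pi_k$. Then $\varrho_k$ is the density, with respect to $\nu$, of a uniformly chosen entry of list $k$. The conditioning has relative entropy $\log(1/\alpha_{k-1}(\pi_k))$, and the entries of list $k$ are independent before it. Superadditivity and convexity of relative entropy give
\[
\int\varrho_k\log\varrho_k\,d\nu\le\frac1N\log\frac1{\alpha_{k-1}(\pi_k)}.
\]
The function $t\log t-t+1$ is nonnegative, and it is at least $\beta^2/2$ for $t\le1-\beta$. Hence
\[
\nu\{\varrho_k<1-\beta\}\le\frac2{\beta^2N}\log\frac1{\alpha_{k-1}(\pi_k)}.
\]
Let $\cB_k=\{\varrho_k<1-\beta\}$ if $\alpha_{k-1}(\pi_k)\ge(\beta2^{-a-1})^K$, and let $\cB_k=\emptyset$ otherwise. The lower bound on $N$ makes $\cB_k$ small.

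Given $Y$ and $\pi_{k-1}$, stage $k$ has at most $2^a$ continuations. In the delayed experiment, the realized continuation therefore has conditional probability at least $\beta2^{-a}$, except with probability $\beta$. Consider the event that this holds for all $k$, that $g_k\notin\cB_k$ for all $k$, and that $g_K\notin\cB$. By \eqref{hide}, its delayed probability is at least $1-(2K+1)\beta\ge0.97$. On this event, induction gives $\alpha_{k-1}(\pi_k)\ge(\beta2^{-a-1})^k$ and $\varrho_k(g_k)\ge1-\beta$. So \eqref{ratio} is at least $0.99$, and the true probability of the event is at least $0.96$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:look}}\label{pf:look}
\subsubsection{The family}
Put $d=\lfloor p/2\rfloor$ and $d'=\lfloor p/(2K)\rfloor-1$. The variables are $\vy\in\RR^d$ and $(\vx_k,s_k)\in\RR^{d'}\times\RR$ for $1\le k\le K$. Unused coordinates are ignored. A maximal $1$-separated subset of the unit sphere of $\RR^m$ has at least $e^{m/8}$ points. So we can fix a $1$-separated set $\cU$ of $\lceil e^{d'/8}\rceil$ unit vectors in $\RR^{d'}$, called \emph{names}. We also fix $1$-separated unit vectors $\vy_{k,j}\in\RR^d$ for $k\le K$ and $j\le M:=\lfloor e^{d/8}/K\rfloor$. Let $N=\lfloor|\cU|^{1/3}\rfloor$, and write $[M]=\{1,\dots,M\}$.

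For each $k$, Bob's input $Y$ contains independent uniform names $\vw_{k,1},\dots,\vw_{k,N}$ and an independent uniformly random table $t_k:[M]\to[N]$. Let $j_1,\dots,j_{K+1}$ be independent and uniform in $[M]$, and put
\[
X=j_1,\qquad\vu_k=\vw_{k,t_k(j_k)},\qquad g_k=(\vu_k,j_{k+1}).
\]
The law $\nu$ is uniform on $\cU\times[M]$. Except with probability $CKN^2/|\cU|\le0.1$, for every $k$ the names in Alice's $k$th list are distinct, and $\vu_k$ is the only one of them among the $\vw_{k,i}$. We verify (P1) and (P2) on this event.

\subsubsection{The functions}
Fix the following $C^\infty$ functions.
\begin{itemize}
\item A nonincreasing cutoff $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and the bump $\phi(\vz)=\chi(9\norm\vz^2)$.
\item A radially nonincreasing well $\omega\ge0$, with $\omega(\vz)=1-20\norm\vz^2$ for $\norm\vz^2\le0.045$ and $\omega(\vz)=0$ for $\norm\vz^2\ge0.1$.
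\item A radially nondecreasing function $\vartheta$ that vanishes for $\norm\vz\le2$ and has radial slope one for $\norm\vz\ge3$.
\item The penalty $h(\vz)=\sqrt{1+\norm\vz^2}-1$.
\end{itemize}
Let $b_k(\vx_k)$ be the sum of $\phi(\vx_k-\vw)$ over Bob's distinct names $\vw$ of stage $k$. Summing instead over the names $\vu$ in Alice's $k$th list, put
\begin{align*}
o_k&=(1-\chi(3s_k))\textstyle\sum_{\vu}\omega(\vx_k-\vu)\in[0,1],\\
e_k&=\chi\big(5\textstyle\sum_{i<k}(1-o_i)\big)\,\chi(5o_k).
\end{align*}
On the support of $e_k$ we have $o_k\le0.4$, and $o_i\ge0.6$ for $i<k$. These supports are therefore disjoint. Let $J_1=j_1$. For $k>1$, let $J_k$ be the index stored with the name in list $k-1$ nearest to $\vx_{k-1}$. It is locally constant on the support of $e_k$. Put $\vv=\sum_ke_k\vy_{k,J_k}$, and define
\begin{align*}
F_A&=-\Gamma_1\sum_ko_k+\Gamma_2h(\vy-\vv),\\
F_B&=\sum_k\big[\Gamma_2h(s_k-b_k(\vx_k))+\vartheta(\vx_k)\big]-\Psi,\\
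\Psi&=\sum_{k,j}\phi(\vy-\vy_{k,j})\exp\big(-\norm{\vx_k-\vw_{k,t_k(j)}}^2\big).
\end{align*}
We will choose a large absolute constant $\Gamma_1$, and then a larger one $\Gamma_2$.

A sum of functions of disjoint blocks, with uniformly bounded derivatives, has bounded derivatives of every order at least two. Since $1-o_i$ is nonnegative and has bounded Hessian, $\norm{\nabla o_i}^2\le C(1-o_i)$. Thus $\sum_{i<k}(1-o_i)$ also has bounded gradient on the support of $e_k$. It follows that all derivatives of $\vv$ are bounded independently of $K$ and $p$. The same holds for $\Psi$, whose terms have disjoint supports. Near the origin, $o_k$, $b_k$ and $\Psi$ vanish and $\vv=\vy_{1,j_1}$. Together with $F\ge-\Gamma_1K-1$, this gives (P1).

\subsubsection{Stationary points}
Suppose $\norm{\nabla F}\le\epsilon_0\le1$. In this step, $C$ does not depend on $\Gamma_1$ or $\Gamma_2$. The $\vy$-derivative gives $\Gamma_2\norm{\nabla h(\vy-\vv)}\le C$. Hence the whole gradient of $\Gamma_2h(\vy-\vv)$ has norm at most $C$. The $s_k$-derivative then gives $\Gamma_2|h'(s_k-b_k)|\le C(1+\Gamma_1)$. For large $\Gamma_2$ we obtain
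\[
\norm{\vy-\vv}<1/4,\qquad|s_k-b_k(\vx_k)|<1/4.
\]
If $\vx_k$ lies in the support of the well of one of Alice's names $\vu$, then $b_k(\vx_k)$ is the indicator of $\vu=\vu_k$. So $1-\chi(3s_k)$ equals this indicator and is locally constant. If $\vx_k$ lies in no such support, then $o_k$ vanishes nearby. In both cases, $o_k=\omega(\vx_k-\vu_k)$ near the given point, and $\partial F_A/\partial s_k=0$. Therefore $\Gamma_2h'(s_k-b_k)=\partial F/\partial s_k$, and these penalties contribute a vector of norm at most $C\epsilon_0$ to $\nabla_\vx F$.

Let $I=\{k:o_k>0.1\}$. For $k\in I$ we have $\norm{\nabla o_k}^2=80(1-o_k)$ and $\nabla\vartheta(\vx_k)=\vzero$. The derivatives in these blocks give $80\Gamma_1^2\sum_{k\in I}(1-o_k)\le C$. Choose $\Gamma_1$ so that $\sum_{k\in I}(1-o_k)\le0.1$.

Suppose $k$ is the smallest index outside $I$. Then $e_k=1$ and $\vv=\vy_{k,j_k}$ near the given point. With $\vz=\vx_k-\vu_k$, we have $\norm\vz\ge0.2$ and
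\[
\nabla_{\vx_k}F=-\Gamma_1\nabla\omega(\vz)+2\vz e^{-\norm\vz^2}+\nabla\vartheta(\vx_k)+O(\epsilon_0).
\]
Each of the three terms has a nonnegative component along $\vz$. The component of the second is at least $0.4e^{-16}$ if $\norm\vz\le4$, and that of the third is at least $1/2$ if $\norm\vz>4$. This is impossible for small $\epsilon_0$. Hence $I=[K]$, and $\vu_K$ is the name nearest to $\vx_K$. The small set $\{\vu_K\}\times[M]$ proves (P2).

\subsubsection{Hiding}
Take $a=\lfloor\frac12\log_2M\rfloor\ge cp$. The delayed experiment can be run as a two-party protocol with independent inputs. At the end of stage $k$, Alice announces $j_k$ and Bob returns $\vu_k$. Alice then privately draws $j_{k+1}$ and her new lists. Let $\Pi$ be the augmented transcript just before $j_k$ is announced. By the rectangle property of protocols, Alice's data and $Y$ are independent given $\Pi$.

Bob sends at most $B+p$ bits. The posterior of $Y$ therefore has expected relative entropy at most $B+p$ from its prior. Except with probability $\beta/2$, this relative entropy is at most $D:=2(B+p)/\beta$. The index $j_k$ is independent of $Y$ and of the transcript before stage $k$. Given these, the stage has at most $2^a$ continuations. So
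\[
\EE\max_j\PP(j_k=j\mid\Pi)\le2^a/M\le M^{-1/2},
\]
and the maximum is at most $M^{-1/4}$ except with probability $M^{-1/4}$.

Fix $\Pi$ with both properties. Conditionally on Bob's names, the relative entropies of the entries $t_k(j)$ from uniform have expected sum at most $D$. By Pinsker's inequality, replacing $t_k(j_k)$ by an independent uniform position changes its joint law with Bob's names and Alice's data by at most $(DM^{-1/4})^{1/2}$ in total variation. The name at a uniform position has relative entropy at most $D/N$ from uniform. Since $j_{k+1}$ is independent and uniform,
\[
\PP(g_k\in\cB)\le\frac\beta2+M^{-1/4}+N^{-1/2}+\sqrt{\frac D{M^{1/4}}}+\sqrt{\frac DN}.
\]
For $K\ge C$ and $p\ge K^2$ we have $M^{1/4}\ge N\ge e^{p/(60K)}$. With $B=e^{p/(200K)}$, the right side is at most $\beta$, and $N\ge(10^6K^4a)^2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rot}}\label{pf:rot}
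Put $d=\lfloor p/2\rfloor$ and $Z=KT$, so that $d\ge Z^{120}$. Define
\begin{gather*}
m=10T,\quad\gamma=Z^{-10},\quad\eta=Z^{-23},\quad N=\lceil e^{dZ^{-5}}\rceil,\\
\ell=4\lceil\log_2(1/\gamma)\rceil,\quad a_0=\lfloor d/1000\rfloor,\quad a=\lfloor T/\ell\rfloor a_0.
\end{gather*}
The hypotheses give $T\ge\ell$, $a\ge cpT/\log Z$ and $N\ge(10^6K^4a)^2$. We call a probability \emph{negligible} if it is at most $e^{-\eta d}$.

\subsubsection{The family}
Let $\vU,\vV$ be Haar orthogonal matrices, let $\vv_1,\dots,\vv_{K+1}$ be uniform unit vectors, and let $\vzeta_k,\vzeta_k'\sim\mathcal N(\vzero,\vI_d/d)$, all independent. With $\vW=\vV\vU$, put
\begin{gather*}
\vb_k=\frac1{\sqrt T}\sum_{j=1}^T\vW^j\vv_k,\qquad
\vc_k=\frac1{\sqrt T}\sum_{j=3T+1}^{4T}\vW^j\vv_k,\\
\vw_k=(\vb_k+\vzeta_k')/\sqrt2,\qquad\vu_k=(\vc_k+\vzeta_k)/\sqrt2.
\end{gather*}
Set $X=(\vU,\vw_1)$, $Y=\vV$, $g_k=(\vu_k,\vw_{k+1})$ and $\nu=\mathcal N(\vzero,\vI_{2d}/d)$. A \emph{listed vector} is $\vw_1$ or either half of a list entry.

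Let $\vH=\vI+\frac{T^2}2(2\vI-\vW-\vW^\top)\succeq\vI$. The Fourier series of the Poisson kernel gives
\begin{equation}\label{green}
\vG:=\vH^{-1}=\frac1{\sqrt{1+2T^2}}\sum_{j\in\mathbb Z}\rho^{|j|}\vW^j,
\end{equation}
where $\rho=1+T^{-2}(1-\sqrt{1+2T^2})\in[e^{-2/T},1-1/T]$. The coefficients sum to one. They are at least $e^{-8}/(2T)$ for $|j|\le4T$, and their sum over $|j|\ge Z^2/2$ is less than $\gamma$.

Apply Lemma~\ref{lem:expose} with $\cD=\{\vzero\}$, $\cH=\mathrm{span}(\vv_1,\dots,\vv_{K+1})$, length $2Z^2$ and $\xi=Z^{-13}$. Except with negligible probability,
\begin{equation}\label{orth}
\big|\ip{\vv_i}{\vW^j\vv_k}-1_{\{i=k,\,j=0\}}\big|\le\gamma\quad(|j|\le Z^2).
\end{equation}
Combine \eqref{green} and \eqref{orth} with Gaussian concentration, taking a union bound over the $O(K^2N^2)$ pairs of listed vectors. Put $\delta=e^{-8}/5$. With probability at least $0.9$, the following hold.
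\begin{itemize}
\item[(i)] The Gram matrix of the listed vectors differs from the identity by at most $Z^{-2}$ in each entry.
\item[(ii)] Distinct listed vectors $\vz,\vz'$ satisfy $|\ip\vz{\vG\vz'}|\le Z^{-2}$, unless they form a pair $\{\vu_k,\vw_k\}$.
\item[(iii)] $\ip{\vu_k}{\vG\vw_k}\ge\delta$ and $\ip{\vu_k}{\vG\vu_k}\ge\delta$ for $k\le K$.
\item[(iv)] Every half $\vz$ of an unplanted entry has $\ip\vz{\vG\vz}\le1/T$.
\end{itemize}
For (iv), note that both $\ip\vz{\vG\vz}$ and $\ip{\vv_1}{\vG\vv_1}=(1+2T^2)^{-1/2}+O(\gamma)$ are within $Z^{-2}$ of $\tr\vG/d$.

\subsubsection{The functions and their stationary points}
Let $\tau=\delta/9$. Fix nondecreasing $C^\infty$ functions $\sigma$ and $\psi$ as follows. The gate $\sigma$ is $0$ on $(-\infty,\tau]$ and $1$ on $[2\tau,\infty)$. The function $\psi$ takes values in $[0,4]$, with $\psi'\le1$, $\psi'=1$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. Put $C_0=4\sup|t\sigma'(t)|+2$ and $R^2=7C_0K$. Let $\omega$ be a concave nondecreasing $C^\infty$ function with $\omega(t)=t$ on $[0,1]$ that is constant on $[2,\infty)$. Write $\bar\vx=R\,\omega(\norm\vx/R)\,\vx/\norm\vx$, so that $\norm{\bar\vx}\le2R$. Summing over all list entries $(\vu,\vw)$, define
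\begin{align*}
\Phi(\vx)&=\psi(\ip{\vw_1}\vx)+\textstyle\sum_{(\vu,\vw)}\sigma(\ip\vu\vx)\psi(\ip\vw\vx),\\
F_A(\vx,\vy)&=\tfrac{T^2}2\norm{\vy-\vU\vx}^2+\tfrac12\norm\vx^2-\Phi(\bar\vx),\\
F_B(\vx,\vy)&=\tfrac{T^2}2\norm{\vx-\vV\vy}^2.
\end{align*}

Call an entry \emph{active} if $\ip\vu{\bar\vx}\ge\tau$. The other terms vanish locally. By (i), any $Z^2$ or fewer listed vectors have a Gram matrix of norm at most two. Hence at most $8R^2/\tau^2\le CK$ entries are active. On $\BB(\vzero,2R)$, the same Gram bound gives $0\le\Phi\le CK$ and $\norm{\nabla\Phi}\le CR$, and it bounds every higher derivative of $\Phi$ by a constant. The $j$th derivative of $\vx\mapsto\bar\vx$ is $O(R^{1-j})$. The chain rule now proves (P1).

Suppose $\norm{\nabla F}\le\epsilon_0\le1/2$. Eliminating $\vy$ gives
\begin{equation}\label{stat}
\vH\vx=\nabla_\vx[\Phi(\bar\vx)]+\ve,\qquad\norm\ve\le2\epsilon_0.
\end{equation}
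Let $E=\ip\vx{\vH\vx}\ge\norm\vx^2$, and let $s$ be the number of active unplanted entries. By (ii) and (iv), their vectors $\vG^{1/2}\vu$ have a Gram matrix of norm at most $1/T+CKZ^{-2}\le2/T$. Since $\ip\vu\vx\ge\tau$ for each of them, $s\tau^2\le2E/T$. By concavity of $\omega$, the derivative of $\bar\vx$ in the direction $\vx$ equals $t\bar\vx$ for some $t\in[0,1]$. Taking the inner product of \eqref{stat} with $\vx$ therefore gives, for $T\ge8C_0/\tau^2$,
\[
E\le C_0(1+K+s)+\sqrt E\le C_0(1+K)+E/2+1.
\]
Thus $\norm\vx<R$, and $\bar\vx=\vx$ near the given point.

Now $\vx=\vG\nabla\Phi(\vx)+\vG\ve$. The vector $\nabla\Phi(\vx)$ is a combination of at most $CK$ listed vectors, with coefficients in $[0,C]$. Let $\lambda_k$ be the sum of the coefficients of $\vu_k$ and $\vw_k$. For small $\epsilon_0$ we have $CKZ^{-2}+4\epsilon_0\le\tau$, so (i)--(iii) give
\[
\ip{\vu_k}\vx\ge\delta\lambda_k-\tau,\qquad-\tau\le\ip{\vw_k}\vx\le2\lambda_k+\tau.
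\]
Suppose $k=1$ or $\ip{\vu_{k-1}}\vx\ge2\tau$. Then the coefficient of $\vw_k$ is $\psi'(\ip{\vw_k}\vx)$. Either it equals one or $\ip{\vw_k}\vx>1$. In both cases $\lambda_k\ge1/3$, and so $\ip{\vu_k}\vx\ge2\tau$. By induction this holds for $k=K$.

Round $\vx$ to a point $\tilde\vx$ of a $\tau/4$-net of $\BB(\vzero,R)$, using $Cd\log K$ bits. The set $\{(\vu,\vw):\ip\vu{\tilde\vx}\ge\tau\}$ contains $g_K$, and its measure is at most $e^{-cd/K}\le N^{-1/2}$. This proves (P2).

\subsubsection{Clean states}
To prove hiding, we run the delayed experiment as a two-party protocol on the independent inputs $\vU,\vV$, with additional public messages. These do not change the bits of the original protocol. A \emph{query} publishes the exact product of $\vU$ or $\vV$ with a public vector. The \emph{state} is everything published so far. Let $\cD=\cD_A\oplus\cD_B\subseteq\cX\oplus\cY$ be the span of the queried vectors. Write
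\[
\vS=\vN+\vF,\qquad\vN=\vS P_\cD,
\]
so that $\vN$ is the publicly known part of $\vS$.

Given the state, Alice's data and $\vV$ are independent. Let $\mu_A^0$ be Haar measure conditioned on the answered queries to $\vU$. The posterior $\mu_A$ of $\vU$ has density $\theta(\vU)/\alpha$ with respect to $\mu_A^0$. Here $\theta(\vU)\le1$ is the probability that Alice, holding $\vU$, sends the bits she has sent, and $\alpha=\int\theta\,d\mu_A^0$. Define $\mu_B$ and $\mu_B^0$ in the same way.

A \emph{probe} is a sequence of $m$ queries to one matrix, each an affine function of the previous answers. Let $\Omega$ be the set of answers whose likelihood ratio under $\mu_A$ relative to $\mu_A^0$ exceeds $e^{\eta d}$. If some probe has $\mu_A(\Omega)>e^{-d}$, Alice \emph{tests} one such probe. She announces whether its answers lie in $\Omega$, and if they do, she publishes them. She repeats until no such probe remains, and Bob does the same. We call this \emph{cleaning}. Each party's tests are selected from the state before cleaning and its own earlier tests. Probes form a finite-dimensional family, so the selections can be made measurably by the Jankov--von Neumann theorem. In a clean state, every event $\Omega'$ determined by the answers to one probe satisfies
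\begin{equation}\label{clean}
\mu_A(\Omega')\le e^{\eta d}\mu_A^0(\Omega')+e^{-d},
\end{equation}
and likewise for Bob.

To bound the amount of cleaning, consider the potential $\log(1/\alpha)\ge0$, which starts at zero. A protocol bit from Alice raises it by at most $\log2$ in expectation. A query does not raise it in expectation. A test with $t=\mu_A(\Omega)$ lowers it by at least $\eta d$ on success, and raises it by $-\log(1-t)$ otherwise. The expected change in a test is thus at most $-t(\eta d-1)$. Consequently, the expected sum of $t$ over all her tests is at most her bit budget divided by $\eta d$. This also bounds the expected number of successful tests. Since each $t>e^{-d}$, cleaning terminates almost surely. The same argument applies to Bob.

Stage $k$ is run as follows.
\begin{itemize}
\item[(a)] If $k>1$, compute $\vc_{k-1}$ by queries, and then clean.
\item[(b)] Draw $\vv_k$ publicly. Compute $\vb_k$ by $2T$ queries, cleaning after each one.
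\item[(c)] Publicly draw the Gaussian vectors needed for $g_{k-1}$, or for $\vw_1$ if $k=1$. Alice privately draws her lists.
\item[(d)] Run the stage in $\lfloor T/\ell\rfloor$ \emph{phases}, each containing at most $a_0$ of Alice's bits. Clean after each phase.
\end{itemize}
Alice sends at most $Zd$ protocol bits and Bob at most $d^2Z^{-110}$. Steps (a) and (b) use $O(Z)$ queries in total. By Markov's inequality, except with probability $CZ^{-2}$, we have throughout
\begin{equation}\label{rank}
\dim\cD_A\le d_A:=Z^{27},\quad\dim\cD_B\le d_B:=dZ^{-84}.
\end{equation}
All bad events below are understood to be intersected with \eqref{rank}.

Let a clean state determine a split subspace $\cH\supseteq\cD$ with $\dim\cH\le\eta d$. We claim that, except with negligible conditional probability,
\begin{equation}\label{free}
\norm{P_\cH\vF^jP_\cH}\le\gamma\qquad(1\le j\le m).
\end{equation}
Apply Lemma~\ref{lem:expose} under $\mu_A^0\otimes\mu_B^0$ with $\xi=\gamma/(4m)$. For a fixed $\vz$, the failure probability is at most $e^{-cdZ^{-22}}$. When either matrix is fixed, failure is determined by a probe of the other. Two uses of \eqref{clean} therefore bound its posterior probability by $e^{2\eta d-cdZ^{-22}}+2e^{\eta d-d}$. A union bound over $1/2$-nets of the unit spheres of $\cH\cap\cX$ and $\cH\cap\cY$ proves \eqref{free}.

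\subsubsection{Progress in one phase}
Consider a phase followed by cleaning, and mark the new state by primes. Write
\[
\vJ=\vN'-\vN=\vF-\vF'=\vJ_A+\vJ_B,
\]
where $\vJ_A:\cX\to\cY$ and $\vJ_B:\cY\to\cX$ are the newly published parts of $\vU$ and $\vV$. We first show that, except with probability $3\gamma$,
\begin{equation}\label{contract}
\norm{\vJ^\ell}\le\gamma.
\end{equation}

Condition on the state after the phase but before cleaning. The partial isometries $\vJ_A$ and $\vJ_B$ are then independent. In the expectations below, replace each by zero if its rank exceeds $d_A$ or $d_B$, respectively. The block-diagonal matrix $\EE[\vJ_B^\top\vJ_B+\vJ_B\vJ_B^\top]$ has trace at most $2d_B$. Let $\cE$ be the sum of its eigenspaces with eigenvalue above $\gamma^3/d_A$. Then $\cE$ is split and $\dim\cE\le2dZ^{-27}$. With $\vQ=\vI-P_\cE$, independence gives
\[
\EE\norm{\vJ_B\vQ\vJ_A}_F^2=\tr\big(\vQ\,\EE[\vJ_B^\top\vJ_B]\,\vQ\,\EE[\vJ_A\vJ_A^\top]\big)\le\gamma^3.
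\]
The same bound holds for $\vJ_A\vQ\vJ_B$. Hence, except with probability $2\gamma$,
\begin{equation}\label{three}
\norm{\vJ_B\vJ_A\vJ_B}\le\norm{P_\cE\vJ_AP_\cE}+2\gamma.
\end{equation}

We now use the fact that Alice has sent few bits. Condition instead on the old clean state and on $\vV$. Then $\vU$ still has law $\mu_A$. However many bits Bob sends, the phase has at most $2^{a_0}$ possible transcripts. So $\cE$ belongs to a fixed collection of at most $2^{a_0}$ subspaces. For fixed unit vectors $\vx\in\cX$ and $\vy\in\cY$, \eqref{clean} gives
\[
\mu_A\big(\ip\vy{\vF\vx}>1/8\big)\le2e^{\eta d-d/256}.
\]
Take a union bound over the collection and over $1/4$-nets of the unit spheres of $\cE\cap\cX$ and $\cE\cap\cY$. Except with negligible probability, $\norm{P_\cE\vF P_{\cE\cap\cX}}\le1/4$.

Let $\vv=(\vv_k,\vzero)$, and put
\[
\cH=\mathrm{span}(\vv)+\cD+\vS\cD,\quad\cH'=\cH+\cD'+\vS\cD'+\cE.
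\]
Except with twice a negligible probability, \eqref{free} holds for both $(\cH,\vF)$ and $(\cH',\vF')$. Since $\vJ=\vF-\vF'$, we get $\norm{P_\cE\vJ_AP_\cE}\le1/4+\gamma$. By \eqref{three}, $\norm{\vJ_B\vJ_A\vJ_B}\le1/2$. The matrix $\vJ^4$ is block diagonal, and each block contains this factor. Thus $\norm{\vJ^4}\le1/2$, which proves \eqref{contract}.

Next, apply Lemma~\ref{lem:words} to $\vJ+\vF'=\vF$ on $\cH'$. Together with \eqref{free}, it gives $\norm{P_\cH\vJ^iP_\cH}\le2m^2\gamma$ for $1\le i\le m$. Let $\vz\in\cH$ with $\norm\vz\le1$, and let $\ell\le j\le m$. Since $\vN=\vN P_\cH$, the identity
\[
(\vN')^j\vJ\vz=\vJ^{j+1}\vz+\sum_{i=1}^j(\vN')^{j-i}\vN\vJ^i\vz
\]
yields $\norm{(\vN')^j\vJ\vz}\le3m^3\gamma$. Finally,
\[
(\vN')^t\vv=(\vN')^\ell\vN^{t-\ell}\vv+\sum_{s=0}^{t-\ell-1}(\vN')^{t-1-s}\vJ\vN^s\vv,
\]
and $\vN^s\vv\in\cH$. We conclude that, except with probability $3\gamma$,
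\begin{equation}\label{speed}
\norm{(\vN')^t\vv}\le\norm{\vN^{t-\ell}\vv}+3m^4\gamma\quad(\ell\le t\le m).
\end{equation}
After a single query in step (b), only the queried party needs cleaning. Then $\vJ^2=\vzero$, and the same proof gives \eqref{speed} with $2$ in place of $\ell$.

\subsubsection{Hiding}
When $\vv_k$ is drawn, it is independent of the state. So $\norm{\vN\vv}\le\gamma$ except with negligible probability. Apply \eqref{speed} to the $2T$ queries and the $\lfloor T/\ell\rfloor$ phases. In the clean state at the end of stage $k$, we obtain $\norm{\vN^t\vv}\le m^5\gamma$ for all $t>5T$, except with probability $CT\gamma$. Lemma~\ref{lem:words}, applied to $\vN+\vF=\vS$, then gives $\norm{P_\cH\vS^t\vv}\le2m^5\gamma$ for $5T<t\le m$. Here $\cH=\mathrm{span}(\vv)+\cD+\vS\cD$ refers to this final state. Since $\vS^2$ acts as $\vW$ on $\cX$,
\begin{equation}\label{overlap}
\norm{P_{\cH\cap\cX}\vc_k}\le Z^{-4},\qquad\norm{P_{\cH\cap\cY}\vU\vc_k}\le Z^{-4}.
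\end{equation}

Let $\cK=(\cH\cap\cX)+\vU^\top(\cH\cap\cY)$, which is determined by $\vU$ and the state. Decompose $\cH\cap\cY$ orthogonally as $\vU\cD_A\oplus\cH_1$. Then $\cK=(\cH\cap\cX)+\vU^\top\cH_1$. On $\cH_1$ we have $\vU^\top=\vF^\top$. By \eqref{free}, unit vectors from these two summands have inner product at most $\gamma$. Hence \eqref{overlap} implies $\norm{P_\cK\vc_k}\le4Z^{-4}$. The vector $\vv_{k+1}$ is independent of $(\vW,\cK)$, so $\norm{P_\cK\vb_{k+1}}\le\sqrt T\gamma$ except with negligible probability.

Let $\cT$ be the event that both $\vc_k$ and $\vb_{k+1}$ have projections on $\cK$ of norm at most $Z^{-3}$, and that their Gram matrix is within $Z^{-3}$ of the identity. By the above and \eqref{orth}, the probability that $\cT$ or \eqref{rank} fails is at most $CZ^{-2}\le\beta/2$.

Fix the state and $\vU$. This fixes $\cK$ and the small set $\cB$ in \eqref{hide}. First let $\vV$ have law $\mu_B^0$. Then $\vW$ is Haar conditioned on its restriction to $\vU^\top\cD_B$. This subspace, its image $\vV\cD_B$, and $\vv_k$ all lie in $\cK$. The law of $\vz=(\vc_k,\vb_{k+1})$ is therefore invariant under orthogonal maps that fix $\cK$ pointwise, and so is $\cT$. Given $\cT$, the pair $\vz$ is within $CZ^{-3}$ of a uniformly distributed orthonormal pair in $\cK^\perp$, obtained by projection and Gram--Schmidt. The same operations move a pair $\vz'\sim\nu$ by at most $CZ^{-3}$, except with probability $Ce^{-cdZ^{-6}}$. So we can couple $\vz$, given $\cT$, with $\vz'\sim\nu$ such that $\norm{\vz-\vz'}\le CZ^{-3}$ outside an event of that probability.

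Let $\varphi(\vz)=\PP((\vz+\vzeta)/\sqrt2\in\cB)$, where $\vzeta\sim\nu$. Then $\EE\varphi(\vz')=\nu(\cB)\le N^{-1/2}$. The Cauchy--Schwarz inequality for two shifted Gaussian laws gives
\[
\varphi(\vz)\le\varphi(\vz')^{1/2}\exp\big(d\norm{\vz-\vz'}^2/2\big).
\]
Thus, under $\mu_B^0$,
\[
\PP(\cT,\ g_k\in\cB)\le N^{-1/4}e^{CdZ^{-6}}+Ce^{-cdZ^{-6}}\le Ce^{-cdZ^{-6}}.
\]
For fixed $\vv_{k+1}$ and $\vzeta$, this event is determined by a probe of $\vV$. By \eqref{clean}, its probability under $\mu_B$ is at most $Ce^{\eta d-cdZ^{-6}}+e^{-d}\le\beta/2$. This proves \eqref{hide}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:one}}\label{pf:one}
\subsubsection{Lower bounds}
Take a $\tilde T$-regular, $(a,\tilde B)$-hiding family with $\tilde K$ stages and $\tilde T\le T$. Put $\lambda=Cr$, and let
\[
f_i(\vx)=\frac{n}{|\cS|}\frac{\epsilon\lambda}{\epsilon_0}F_A(\vx/\lambda)\qquad(i\in\cS).
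\]
For $i\notin\cS$, use $F_B$ and $n-|\cS|$ instead. Then $\norm{\nabla f(\vx)}\le\epsilon$ is equivalent to $\norm{\nabla F(\vx/\lambda)}\le\epsilon_0$. The weights $n/|\cS|$ and $n/(n-|\cS|)$ are at most three. By (P1), a large constant in $\lambda$ makes the Lipschitz constants of $\nabla f_i$ and $\nabla^qf_i$ at most $T^2\epsilon/r=L$ and $\epsilon/r^q=L_q$. The initial gap is at most $C\tilde K\epsilon r$, which is at most $\Delta$ for $\tilde K=\lfloor cK\rfloor$. Also, $\norm{\nabla f_i(\vzero)}\le C\epsilon\le\epsilon T\sqrt{2K}=\sqrt{2L\Delta}$. So Assumption~\ref{as:fun} holds whenever (P1) does.

Suppose a correct protocol has forward cost at most $\tilde Ka$ and backward cost at most $\tilde B-Cp\log K$. Alice and Bob simulate it. Since the codes are prefix-free, the transcript determines who speaks next. A party whose functions are inadmissible replaces them by zero, and the simulation stops if a budget would be exceeded. Bob then sends the string that (P2) assigns to the output of one of his agents. With probability at least $0.9\cdot2/3$, the transcript specifies a small set containing the last item. This remains true for some fixed value of the protocol's randomness, which contradicts Lemma~\ref{lem:plant}. Hence
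\begin{equation}\label{reduce}
\sA(B)\ge\tilde Ka\qquad\text{for }B\le\tilde B-Cp\log K.
\end{equation}
Lemma~\ref{lem:look} now gives \eqref{lb1}.

For \eqref{lb0}, take $f_i=\frac n{|\cS|}\frac\epsilon{6r}\norm{\vx-\vz}^2$ for $i\in\cS$, and $f_i=0$ otherwise. Assumption~\ref{as:fun} holds when $\norm\vz\le r\sqrt K$, and every $\epsilon$-stationary point is within $3r$ of $\vz$. Draw $\vz$ uniformly from a $7r$-separated subset of this ball with at least $(\sqrt K/7)^p$ points. For fixed randomness, an agent outside $\cS$ has at most $2^{\sA(B)}$ possible outputs. So $2^{\sA(B)}\ge\frac23(\sqrt K/7)^p$.

\subsubsection{Upper bounds}
In Algorithm~\ref{alg:model}, the Taylor remainder on $\BB(\vh,2\lambda)$ is at most $L_q(2\lambda)^q\le\epsilon/8$. So $\norm{G-\nabla f}\le\epsilon/4$ on this ball, which contains $\BB(\vz,\lambda)$. If the algorithm stops, then $\norm{\nabla f(\vw)}\le3\epsilon/4$, and the pulled point is $\epsilon$-stationary. Otherwise, along the curve in Line 5,
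\[
\tfrac{d}{dt}f(\vz)\le-\norm{G(\vz)}+\epsilon/4\le-\epsilon/4.
\]
Each move therefore lowers $f$ by at least $\epsilon r/64$, and there are at most $64K$ moves. A move requires pulling one of $5^p$ indices. The final point lies within $2\lambda$ of $\vh$ and costs $Cp\log(2T)$ bits. Each push costs $Cp^q\Lambda$ bits per link. Assumption~\ref{as:net} now gives \eqref{ub1}.

The same argument shows that some point of $\BB(\vzero,5Kr)$ has gradient norm at most $3\epsilon/4$. Thus some net point of the table method has gradient norm at most $13\epsilon/16$, and the selected point has gradient norm at most $15\epsilon/16$. The net has at most $(CKT^2)^p$ points, which gives \eqref{ub0}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:two}}\label{pf:two}
The bound \eqref{lb2} follows from \eqref{reduce} and Lemma~\ref{lem:rot} with $\tilde T=\lfloor T\rfloor$.

For \eqref{ub2}, consider one pass of Algorithm~\ref{alg:hb} starting from Line 2. Note that $\bar L\ge L$, $\bar L\lambda^2=\theta^2\epsilon r$ and $L_2r^2=\epsilon$. Let $\vH=\nabla^2f(\vz)$ and $Q(\vs)=\ip{\nabla f(\vz)}\vs+\frac12\ip\vs{\vH\vs}$. Every query has $\norm{\vs_j}\le\theta r$, so $\norm{\vg_j-\nabla Q(\vs_j)}\le\theta^2\epsilon$.

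If the restart occurs at $j=0$, then $\norm{\vg_0}>\bar L\lambda$. The function decreases by at least $\bar L\lambda^2/2-\lambda\theta^2\epsilon/2\ge\theta^2\epsilon r/4$.

If the restart occurs at $j\ge1$, then $\norm{\vg_{j-1}}\le2\bar L\lambda$. Smoothness gives $\norm{\vg_j}\le4\bar L\lambda$, and hence $\norm{\vv_j}\le5\lambda$. Define $E_{-1}=0$ and
\[
E_i=Q(\vs_i+\vv_i/2)+\tfrac12\ip{\vv_i}{(\bar L\vI-\vH/4)\vv_i}.
\]
Expanding $E_i$ and $E_{i-1}$ about $\vs_i$ gives, for $0\le i\le j$,
\[
E_i-E_{i-1}=\tfrac12\ip{\nabla Q(\vs_i)-\vg_i}{\vv_i+\vv_{i-1}}\le3\theta^2\epsilon\lambda.
\]
So $E_j\le3\theta^3\epsilon r$. The step $\vs=\vs_j+\vv_j/2$ has norm at most $4\theta r$, and therefore
\begin{align*}
f(\vz+\vs)-f(\vz)&\le E_j-\tfrac38\bar L\lambda^2+\tfrac16L_2(4\theta r)^3\\
&\le(14\theta-\tfrac38)\theta^2\epsilon r\le-\theta^2\epsilon r/4.
\end{align*}

If there is no restart, the average of the $\vg_j$ equals $-\bar L\vv_{M-1}/M$ and has norm at most $\theta\epsilon$. Since $\nabla Q$ is affine, the averaged point has gradient norm at most $(\theta+2\theta^2)\epsilon\le\epsilon/2$. The pulled point is then $\epsilon$-stationary.

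There are at most $4K/\theta^2+1$ passes. They make at most $CKT$ queries, all in $\BB(\vzero,CKr)$. Pulling a query point to accuracy $\theta^2\epsilon/(4L)$ costs $Cp\log(KT)$ bits per link. Pushing its gradient to accuracy $\theta^2\epsilon/4$ costs $Cp\Lambda$ bits per link. Assumption~\ref{as:net} gives \eqref{ub2}.\hfill$\square$

\end{document}
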